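\documentclass[onecolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bbm,cite,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\ow}{\overline{w}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\nuC}{\nu_{\mathrm{C}}}
\newcommand{\nuD}{\nu_{\mathrm{D}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Counting the Sources of Noisy Short Reads\\ Without Clustering Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the short-read clustering model, noisy reads are drawn from a known number $m$ of unobserved random source sequences. We ask how many reads it takes to learn $m$, or even to notice that it is finite. For an arbitrary source and reading channel, we determine this number up to universal constants, whenever it is small compared with $m$. For memoryless channels, we obtain its exact exponent, as well as the exponent for exhibiting two reads of a common source with fewer than $m$ reads. The two can differ, so the sources may be counted when not a single duplicate can be found.
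\end{abstract}

\section{Introduction}

We study the following noisy version of the birthday problem. A pool holds $m$ random source sequences, which are never observed. Each of $n$ reads is produced by picking a sequence from the pool and passing it through a channel. A read on its own has the same distribution for every $m$, so all information on $m$ comes from sequences that were picked more than once. Without noise, such repetitions are visible and first occur at $n\approx\sqrt{m}$. With noise, they are hidden among chance similarities of unrelated reads. How large must $n$ be before $m$ can be estimated? Is it necessary to find any of the repetitions in order to do so?

The model is that of Chachamovitz and Weinberger \cite{CW}, who introduced it to study the clustering stage of DNA storage decoders \cite{SH}. They bounded the error exponent of recovering all the clusters, when $m$ is a constant known to the clusterer. In a physical pool, however, the number of distinct sequences is large, and the number that survived synthesis and storage is unknown. One would like to measure it with a shallow sequencing run. The question also marks the limit of every form of clustering: below its threshold, the reads cannot be told apart from data that has no clusters at all.

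To our knowledge, this question has not been studied. Estimating a population size from noiseless collisions is classical (see, e.g., \cite{Ginzboorg}), and \cite{CMN} treats support estimation when samples are repeated or lost. Soft covering, viewed as a test in \cite{Merhav}, concerns one output of a known codebook, whereas here there are many outputs of an unknown one. The closest works concern the detection of hidden matchings. Jiao, Wu and Xu \cite{JWX}, settling a conjecture of Bai and Hsing \cite{BH}, found when two unlabeled samples of proportional sizes can be recognized as being paired. Wee and Mao \cite{WM} and Villani and Yang \cite{VY} found detection thresholds for matchings planted in graphs and uniform hypergraphs with unstructured noise edges. Wang and Hu \cite{WH} found recovery thresholds for matching a fixed number of views. In our problem, groups of all sizes are present together, they cover a vanishing fraction of the reads, and the scores of overlapping candidate groups are dependent.

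Our results are as follows. We define an explicit quantity $n_*(m)$, valid for any source distribution and any channel. With $n\ll n_*$ the reads are close in total variation to independent reads, while if $n_*\ll n\wedge m$ then $m$ can be distinguished from $(1+\epsilon)m$ (Theorem \ref{thm:fixed}). For memoryless channels and $m$ exponential in the read length, this gives a single-letter formula for the counting threshold (Theorem \ref{thm:count}). We then find the threshold for exhibiting one pair of reads with a common source (Theorem \ref{thm:dup}). Both formulas minimize over a collision order $k\geq2$. For the binary symmetric channel (BSC), pairs are optimal for counting, and counting is strictly easier than finding a duplicate exactly above a critical rate (Proposition \ref{prop:bsc}). In general pairs do not suffice, and every order $k$ is the unique optimal one for some channel (Proposition \ref{prop:poly}).

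Section \ref{sec:form} sets up the problem, and Section \ref{sec:main} states the results and works out examples. Section \ref{sec:proof} proves the fixed-length bounds, on which the rest is built, and Section \ref{sec:conc} lists open problems. The other proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation Conventions}

Logarithms are natural. We write $[n]=\{1,\ldots,n\}$, $a\wedge b$ and $a\vee b$ for the minimum and maximum, $[a]_+=a\vee0$, and $(m)_r=m(m-1)\cdots(m-r+1)$. For $B\subseteq[n]$, let $Y_B=(Y_j)_{j\in B}$. A partition $\sigma$ is identified with its set of blocks, and $\sigma|_U$ is the partition it induces on a subset $U$. We often use the fact that a set of size $i$ has at most $i!$ partitions. The total variation distance is $\dtv$, and the Kullback--Leibler divergence is $D_{\mathrm{KL}}$.

\subsection{System Model}

The source sequences $X_1,\ldots,X_m\in{\cal X}^{\otimes\ell}$ are independent and identically distributed (i.i.d.) according to $P_X^{(\ell)}$. The sampling indices $S_1,\ldots,S_n$ are i.i.d. uniform on $[m]$, independently of the sources. Given all these, the reads are independent, with $Y_j\sim W^{(\ell)}(\cdot\mid X_{S_j})$. Only $Y_1^n$ is observed. The pair $(P_X^{(\ell)},W^{(\ell)})$ is known, and for now it is arbitrary, with finite input and output sets. For example, $W^{(\ell)}$ may be a deletion channel. The law of $k$ reads of one source is
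\[
P_k^{(\ell)}(y_1^k):=\sum_xP_X^{(\ell)}(x)\prod_{j=1}^kW^{(\ell)}(y_j\mid x),
\]
and we discard outputs with $P_1^{(\ell)}(y)=0$.

Let $\P_m$ and $\E_m$ refer to this model. Let $\P_\infty$ and $\E_\infty$ refer to an infinite pool, in which all the indices are distinct and the reads are i.i.d. $P_1^{(\ell)}$. The distance $\dtv(\P_m,\P_\infty)$ is always between the laws of $Y_1^n$. The true clustering $\Sigma$ is the partition of $[n]$ according to the value of $S_j$. A \emph{collision} is a set of at least two reads that lie in one block of $\Sigma$.

The model is \emph{memoryless} if $P_X^{(\ell)}=P_X^{\otimes\ell}$ and $W^{(\ell)}=W^{\otimes\ell}$ for a fixed pair $(P_X,W)$ with $I(X;Y)>0$. Then $P_k^{(\ell)}=P_k^{\otimes\ell}$, where $P_k:=P_k^{(1)}$. In this case we use the scaling $\ell=\beta\log n$ of \cite{CW}, ignoring rounding, and refer to $\frac{1}{\ell}\log m$ as the \emph{rate} of the pool.

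\subsection{Collision Weights}

For a non-empty $B\subseteq[n]$, define
\begin{equation}
L(B):=\frac{P_{|B|}^{(\ell)}(Y_B)}{\prod_{j\in B}P_1^{(\ell)}(Y_j)},\qquad w(B):=\frac{L(B)}{m^{|B|-1}},\qquad\ow(B):=w(B)\wedge1.
\end{equation}
Roughly, $w(B)$ is the posterior odds, given $Y_B$, that these reads have one source rather than $|B|$ different ones. Singletons have weight $1$. Two identities are used throughout. First, the laws $P_k^{(\ell)}$ are consistent under marginalization, and so
\begin{equation}
\E_\infty[w(B)\mid Y_A]=m^{-|B\setminus A|}w(A),\qquad\emptyset\neq A\subseteq B.\label{eq:marg}
\end{equation}
Second, a partition $\sigma$ of $U\subseteq[n]$ is induced by exactly $(m)_{|\sigma|}$ vectors in $[m]^U$. Hence, for any function $f$,
\begin{equation}
\E_m\left[f(Y_U)\I\{\Sigma|_U=\sigma\}\right]=\frac{(m)_{|\sigma|}}{m^{|\sigma|}}\,\E_\infty\left[f(Y_U)\prod_{A\in\sigma}w(A)\right].\label{eq:change}
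\end{equation}
The prefactor is at most $1$, and it equals $1$ when $|\sigma|=1$.

\section{Thresholds for Counting and for Finding a Duplicate}\label{sec:main}

Let
\begin{equation}
c_k:=\E_\infty\left[w([k])\,\ow([k])\right],\qquad n_*\equiv n_*(m):=\min_{k\geq2}\left(\frac{k!}{c_k}\right)^{1/k}.\label{eq:nstar}
\end{equation}
These definitions make sense for any real $m\geq1$. Since $c_k\leq\E_\infty[w([k])]=m^{1-k}$, the minimum is attained, and $n_*\geq\sqrt m$. Since $z\wedge z^2\geq z^2/(1+z)$ and the latter function is convex, $c_2\geq1/(m(m+1))$. Thus,
\begin{equation}
n_*\leq2m,\qquad\text{and}\qquad\frac{n^k}{k!}c_k\leq\left(\frac{n}{n_*}\right)^k\ \text{ for all }k\geq2.\label{eq:basic}
\end{equation}

\subsection{Fixed Length Bounds}

\begin{thm}\label{thm:fixed}
The following holds for every source distribution, every reading channel, and every $n$.
\begin{enumerate}
\item For every integer $m\geq1$,
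\begin{equation}
\dtv(\P_m,\P_\infty)\leq\frac{16\,n}{n_*(m)}.\label{eq:converse}
\end{equation}
\item For every real $m\geq1$ and $\epsilon\in(0,1]$, there is a test $\mathsf{T}_m(Y_1^n)\in\{0,1\}$ with the following property. Under $\P_{m'}$, it outputs $1$ if $m/2\leq m'\leq m$, and outputs $0$ if $(1+\epsilon)m\leq m'\leq\infty$, except with probability at most
\begin{equation}
\frac{2^{10}}{\epsilon}\cdot\frac{n_*(m)}{n\wedge m}.\label{eq:direct}
\end{equation}
\end{enumerate}
\end{thm}

Theorem \ref{thm:fixed} is proved in Section \ref{sec:proof}.

\paragraph*{Discussion}

Let $n_{\mathrm{test}}$ be the least $n$ for which $\dtv(\P_m,\P_\infty)\geq1/2$. The theorem and (\ref{eq:basic}) give
\[
n_*/32\leq n_{\mathrm{test}}\wedge m\leq\lceil2^{12}n_*\rceil,
\]
with no dependence on the alphabets, the read length or the channel. Moreover, when $n_*\ll m$, telling $m$ from $(1+\epsilon)m$ costs the same order of reads as telling $m$ from $\infty$. To interpret $n_*$, note that $\binom{n}{k}c_k$ is the expected number of collisions of size $k$, when each collision $B$ is counted with weight $\ow(B)$. The pool becomes visible when this weighted count reaches $1$ for some $k$. This can be due to a few conspicuous collisions, or to many collisions that are each far too weak to be recognized.

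\paragraph*{Proof outline}

The test sums a truncated version of $w(B)$ over all sets $B$ whose size attains the minimum in (\ref{eq:nstar}). The minimality of this size is what controls the variance, and also the contribution of sets that contain smaller collisions.

For the converse, two usual routes are unavailable. Revealing the sources, as in the converse of \cite{CW}, gives away too much: at rates below $I(X;Y)$, a typicality test on a single read then decides whether it came from the pool. The second moment of the likelihood ratio is dominated by rare events: for a uniform source and a noiseless channel, the event that all reads are equal already contributes at least $(|{\cal X}|^\ell/m^2)^{n-1}$.

Instead, we draw a second clustering $\Sigma'$ from the posterior, and form the bipartite graph in which each read joins its block in $\Sigma$ to its block in $\Sigma'$. We show that $\dtv^2$ is at most three times the probability that this graph has a cycle (Lemma \ref{lem:forest}). A union bound over \emph{shortest} cycles then suffices, so the dense overlaps that spoil the second moment never have to be counted. The removal of leaves from an overlap graph appears in the second-moment computation of \cite{JWX}. Second moments restricted to low overlaps are studied in \cite{FP}, and posterior samples are used for detection in \cite{EKJ} and for planted matchings in \cite{DWXY}.

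\subsection{The Counting Exponent}

From here on in this section, the model is memoryless. For $k\geq2$ and $s\geq0$, let
\begin{equation}
\psi_k(s):=\log\sum_{y_1^k\in{\cal Y}^{\otimes k}}\frac{P_k(y_1^k)^{1+s}}{\prod_{j=1}^kP_1(y_j)^s},
\end{equation}
which is $s$ times the R\'enyi divergence of order $1+s$ between $P_k$ and $P_1^{\otimes k}$. Define
\begin{equation}
\nu_k(R):=\frac1k\max_{0\leq s\leq1}\left\{(1+s)(k-1)R-\psi_k(s)\right\},\qquad\nuC(R):=\min_{k\geq2}\nu_k(R).\label{eq:nuC}
\end{equation}
Let $I_2:=\psi_2'(0)$ be the mutual information between two outputs of the same input letter. It is positive, since $P_2(y,y)-P_1(y)^2=\Var[W(y\mid X)]$ is non-zero for some $y$. The choice $s=0$ and the convexity bound $\psi_2(s)\geq sI_2$ give, respectively,
\begin{equation}
\nu_k(R)\geq R-\frac Rk,\qquad\nu_2(R)\leq R-\frac{R\wedge I_2}{2}.\label{eq:easy}
\end{equation}
So only finitely many $k$ compete in (\ref{eq:nuC}).

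\begin{thm}\label{thm:count}
Let $R>0$ and $\ell=\beta\log n\to\infty$.
\begin{enumerate}
\item If $1/\beta<\nuC(R)$, then for some $\delta>0$, $\dtv(\P_m,\P_\infty)\to0$ uniformly over $m\geq e^{(R-\delta)\ell}$.
\item If $1/\beta>\nuC(R)$, then for any $R_0\in(0,R)$ there is an estimator $\hat m(Y_1^n)$ such that $\hat m/m\to1$ in $\P_m$-probability, uniformly over $e^{R_0\ell}\leq m\leq e^{R\ell}$, and $\P_\infty[\hat m=\infty]\to1$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:count} is proved in Appendix \ref{app:count}.

\paragraph*{Discussion}

Below the threshold nothing can be learned about the size of a pool of rate near $R$, beyond its being large. Above it, the size is learned to within a factor $1+o(1)$. By (\ref{eq:easy}), $R/2\leq\nuC(R)<R$, so polynomially fewer than $m$ reads suffice for every non-trivial channel. The birthday exponent $R/2$ is attained if and only if $sR\leq\psi_2(s)$ on $[0,1]$, that is, if and only if $R\leq I_2$. At the other end, for $R\geq\psi_2'(1)$ we have $\nu_2(R)=R-\frac12\psi_2(1)$. Here $e^{\psi_2(1)}-1$ is the $\chi^2$-information that governs the problem in \cite{BH,JWX}. The change of form at $s=1$ parallels the detection boundary for sparse mixtures \cite{CaiWu}.

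\subsection{The Duplicate Exponent}

The least that one can ask of a clusterer is to output a single pair $\{j,j'\}$, $j\neq j'$, with $S_j=S_{j'}$. Let $p_{\mathrm{dup}}$ be the largest probability of achieving this, over all rules that know $m$. Define
\begin{equation}
\tilde\nu_k(R):=\frac1k\sup_{s\geq0}\left\{(1+s)(k-1)R-\psi_k(s)\right\},\qquad\nuD(R):=\inf_{k\geq2}\tilde\nu_k(R)\in(0,\infty].\label{eq:nuD}
\end{equation}

\begin{thm}\label{thm:dup}
Let $m=e^{R\ell+o(\ell)}$ and $\ell=\beta\log n\to\infty$, where $1/\beta<R$.
\begin{enumerate}
\item If $1/\beta<\nuD(R)$, then $p_{\mathrm{dup}}\to0$.
\item If $1/\beta>\nuD(R+\delta)$ for some $\delta>0$, then $p_{\mathrm{dup}}\to1$.
\end{enumerate}
\end{thm}

As $\nuD$ is monotone, the two conditions meet at all but countably many rates. Formulas (\ref{eq:nuC}) and (\ref{eq:nuD}) differ only in the range of $s$, in the way that the random-coding and sphere-packing exponents do \cite[Ch.~5]{Gallager}.

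\paragraph*{Main ideas of the proof}

The exponent $\nuD$ is the point at which collisions with $w(B)\geq1$ first appear. Above it, we pick an inclusion-minimal set of large weight. Minimality excludes sets that owe their weight to a smaller collision inside them, and so plays the role of the partition tests in \cite{WH}. Below it, there may be many collisions, and we must rule out that weak evidence from many sets accumulates on some pair. A high-moment bound does this for all pairs at once. The details are in Appendix \ref{app:dup}.

\subsection{Illustrative Examples}

Let $\mu:=\log\max_{x,y}W(y\mid x)/P_1(y)$. Bounding $k-1$ of the channel factors in $P_k$ gives
\begin{equation}
\psi_k(s)\leq s(k-1)\mu.\label{eq:mu}
\end{equation}
In particular, $\nuD(R)=\infty$ for $R>\mu$. So for every channel there are rates at which counting is strictly easier than finding a duplicate.

\paragraph*{Channels with low noise}

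Taking $s=0$ and $s=1/(k-1)$ in (\ref{eq:nuC}), and using (\ref{eq:mu}), we get $\nu_k(R)\geq R-(R\wedge\mu)/k$. By (\ref{eq:easy}), $\nuC=\nu_2$ at all rates whenever $I_2\geq2\mu/3$. This covers the uniform DNA alphabet with symmetric substitutions of total probability at most $0.05$, for which $I_2>0.96>\frac23\log4$.

\paragraph*{The binary symmetric channel}

Here the picture is complete at every noise level.

\begin{prop}\label{prop:bsc}
Let $P_X$ be uniform, let $W$ be a BSC with crossover probability $p\in(0,1/2)$, and let $t=(1-2p)^2$. Then, for all $R>0$,
\[
\nuC(R)=\nu_2(R)=\frac12\max_{0\leq s\leq1}\left\{(1+s)R-\log\frac{(1+t)^{1+s}+(1-t)^{1+s}}{2}\right\}.
\]
Furthermore, $\nuD(R)=\nuC(R)$ if $R\leq\psi_2'(1)$, and $\nuD(R)>\nuC(R)$ otherwise.
\end{prop}

The proof is in Appendix \ref{app:examples}. For $p=0.1$, both exponents equal $R/2$ up to $I_2\approx0.222$, and they agree up to $\psi_2'(1)\approx0.425$. Beyond this rate, $\nuC(R)\approx R-0.172$. At $R=0.6$, which lies between $\mu\approx0.588$ and $\log2$, the pool can be counted from $m^{0.72}$ reads, although no duplicate can be found among $m^{0.99}$ reads.

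\paragraph*{Channels that require higher-order collisions}

Let $W_r$ be the channel whose input is a uniformly random polynomial $X$ of degree at most $r-2$ over the finite field $\mathbb{F}_q$. Its output is $(U,X(U))$, with $U$ uniform on $\mathbb{F}_q$. The construction is modeled on Shamir's secret sharing \cite{Shamir}.

\begin{prop}\label{prop:poly}
Let $r\geq3$, $\log q\geq r^2\log r$ and $R=(\log q)/(r-1)$. For $W_r$, the minimum in (\ref{eq:nuC}) is attained only at $k=r$, and $\nuC(R)=(1-1/r)R$. The channel $W_{r+1}$ has the same law $P_{r-1}$ as $W_r$, but a strictly larger $\nuC(R)$.
\end{prop}

This is also proved in Appendix \ref{app:examples}. It shows that the minimization over $k$ cannot be avoided: the counting exponent is not determined by the joint law of any fixed number of reads of one source.

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:proof}

Throughout this section, $\theta:=n/n_*$ and $\lambda:=n/m$.

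\subsection{The Converse Bound}

We may assume that $\theta\leq1/16$, as (\ref{eq:converse}) is trivial otherwise. Then $\lambda\leq1/8$ by (\ref{eq:basic}). For a partition $\sigma$ of $[n]$, let $\pi(\sigma):=(m)_{|\sigma|}/m^n$ be its prior probability, and let $L_\sigma:=\prod_{A\in\sigma}L(A)$. The likelihood ratio of $\P_m$ to $\P_\infty$ is $\Lambda:=\sum_\sigma\pi(\sigma)L_\sigma$, and the posterior probability of $\sigma$ is $\pi(\sigma)L_\sigma/\Lambda$. Under $\P_m$, draw $\Sigma'$ from this posterior, independently of $\Sigma$ given $Y_1^n$.

The \emph{overlap graph} $G(\sigma,\sigma')$ is a bipartite multigraph, with the blocks of $\sigma$ on one side and the blocks of $\sigma'$ on the other. Each $j\in[n]$ is an edge, which joins the two blocks that contain it. Two parallel edges count as a cycle of length $2$. Let ${\cal F}$ be the event that $G(\Sigma,\Sigma')$ has no cycle.

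\begin{lem}\label{lem:forest}
It holds that $\dtv^2(\P_m,\P_\infty)\leq3\,\P_m[{\cal F}^c]$.
\end{lem}
\begin{IEEEproof}
We first show that $\E_\infty[L_\sigma L_{\sigma'}]=1$ if $G(\sigma,\sigma')$ is a forest. A forest with at least one edge has a leaf, which is a singleton block $\{j\}$ of one of the partitions. Since $L(\{j\})=1$, the read $Y_j$ appears in at most one non-constant factor of $L_\sigma L_{\sigma'}$. By (\ref{eq:marg}), averaging over $Y_j$ yields the same product with $j$ deleted from both partitions. The claim follows by induction on the number of edges. Consequently,
\[
\E_m[\Lambda\I_{\cal F}]=\sum_{\sigma,\sigma'\colon G(\sigma,\sigma')\text{ is a forest}}\pi(\sigma)\pi(\sigma')\,\E_\infty[L_\sigma L_{\sigma'}]\leq1.
\]
Let $b:=\E_\infty[\Lambda^{1/2}]=\E_m[\Lambda^{-1/2}]$ be the Bhattacharyya coefficient of the two laws. By H\"older's inequality,
\[
\P_m[{\cal F}]=\E_m\left[(\Lambda\I_{\cal F})^{1/3}(\Lambda^{-1/2})^{2/3}\right]\leq b^{2/3}.
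\]
The standard inequality $\dtv^2\leq1-b^2$ now gives $\dtv^2\leq1-\P_m[{\cal F}]^3\leq3\,\P_m[{\cal F}^c]$.
\end{IEEEproof}

\begin{lem}\label{lem:cycles}
If $\theta\leq1/16$ then $\P_m[{\cal F}^c]\leq10\,\theta^2$.
\end{lem}
\begin{IEEEproof}
Let ${\cal G}$ be the event that $w(A)\leq1$ for every collision $A$. By (\ref{eq:change}) and (\ref{eq:basic}),
\begin{equation}
\P_m[{\cal G}^c]\leq\sum_{k\geq2}\binom nk\E_\infty\left[w([k])\I\{w([k])>1\}\right]\leq\sum_{k\geq2}\theta^k\leq\frac{16}{15}\theta^2.\label{eq:good}
\end{equation}
Let $B_1,\ldots,B_r$ be disjoint sets with union $U$, and let $\sigma$ be a partition of $U$. Then,
\begin{align}
&\P_m\left[{\cal G},\ \Sigma|_U=\sigma,\ B_1,\ldots,B_r\in\Sigma'\right]\nonumber\\
&\overset{(a)}{\leq}2^{|U|}\,\E_m\left[\I\{\Sigma|_U=\sigma\}\prod_{A\in\sigma}\I\{w(A)\leq1\}\prod_{t=1}^rw(B_t)\right]\nonumber\\
&\overset{(b)}{\leq}2^{|U|}\,\E_\infty\left[\prod_{A\in\sigma}\ow(A)\prod_{t=1}^rw(B_t)\right],\label{eq:pattern}
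\end{align}
where $(a)$ uses the conditional independence of $\Sigma$ and $\Sigma'$ together with Lemma \ref{lem:post} in Appendix \ref{app:lemmas}, and $(b)$ uses (\ref{eq:change}). Any factor $\ow(A)\leq1$ may be dropped from (\ref{eq:pattern}). We distinguish two cases, according to the length of a shortest cycle.

\emph{Length $2$:} There is a block $B\in\Sigma'$ such that $\sigma=\Sigma|_B$ has a block $A$ of size $d\geq2$. Let $i=|B\setminus A|$. Keeping only $\ow(A)$ and using (\ref{eq:marg}), we bound (\ref{eq:pattern}) by $2^{d+i}m^{-i}c_d$. There are at most $\frac{n^d}{d!}\cdot\frac{n^i}{i!}\cdot i!$ choices of $(A,B,\sigma)$. So the probability that ${\cal G}$ holds and this case occurs is at most
\begin{equation}
\sum_{d\geq2}(2\theta)^d\sum_{i\geq0}(2\lambda)^i\leq4\theta^2\cdot\frac87\cdot\frac43.\label{eq:two}
\end{equation}

\emph{Length $2r$, with $r\geq2$:} Let the edges of a shortest cycle be $j_1,\ldots,j_{2r}$, and set $j_{2r+1}=j_1$. We index them so that
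\[
\{j_{2t-1},j_{2t}\}\subseteq B_t\in\Sigma',\qquad\{j_{2t},j_{2t+1}\}\subseteq A_t\in\Sigma,\qquad t\in[r].
\]
Let $U=\bigcup_tB_t$, $i_t=|B_t|-2$ and $i=\sum_ti_t$. A third element of $A_t\cap U$ would be a chord or a parallel edge, and would create a shorter cycle. Hence each $\{j_{2t},j_{2t+1}\}$ is a block of $\Sigma|_U$. Any other block of $\Sigma$ with two elements in $U$ creates a cycle of length at most $r+2$. For $r\geq3$ this is less than $2r$, so the other blocks of $\Sigma|_U$ are singletons. For $r=2$, they can be chosen in at most $(i_1+i_2)!\leq2^ii_1!\,i_2!$ ways. In both cases, given $i_1,\ldots,i_r$, there are at most $n^{2r}(2n)^i$ choices for the edges of the cycle, the sets $B_t$ and the partition $\Sigma|_U$.

In (\ref{eq:pattern}), we keep only the factors $\ow(\{j_{2t},j_{2t+1}\})$, and average over the $i$ reads outside the cycle by (\ref{eq:marg}). The result is
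\[
2^{2r+i}m^{-i}\tr\left[(\mathsf{M}\overline{\mathsf{M}})^r\right],
\]
where $\mathsf{M}$ and $\overline{\mathsf{M}}$ are the operators on $L^2(P_1^{(\ell)})$ with kernels $w(\{1,2\})$ and $\ow(\{1,2\})$. Now, $m\mathsf{M}$ maps $f$ to the conditional expectation of $f(Y_2)$ given $Y_1$ under $P_2^{(\ell)}$, and so $\|\mathsf{M}\|\leq1/m$. Since $0\leq\ow\leq w$ pointwise, also $\|\overline{\mathsf{M}}\|\leq1/m$. The squared Hilbert--Schmidt norm of $\overline{\mathsf{M}}$ is $\E_\infty[\ow(\{1,2\})^2]\leq c_2$. Using the Hilbert--Schmidt norm for two copies of $\overline{\mathsf{M}}$, and the operator norm for the other $2r-2$ factors, bounds the trace by $c_2m^{2-2r}$. As $n^2c_2\leq2\theta^2$, the probability that ${\cal G}$ holds and this case occurs is at most
\begin{equation}
\sum_{r\geq2}(2n)^{2r}c_2m^{2-2r}\Big(\sum_{i\geq0}(4\lambda)^i\Big)^r\leq8\theta^2\sum_{r\geq2}(2\lambda)^{2r-2}2^r\leq\frac{16}{7}\theta^2.\label{eq:long}
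\end{equation}
The sum of (\ref{eq:good}), (\ref{eq:two}) and (\ref{eq:long}) is less than $10\,\theta^2$.
\end{IEEEproof}

The two lemmas give $\dtv\leq\sqrt{30}\,\theta$, which proves (\ref{eq:converse}).

\subsection{The Test}

The bound (\ref{eq:direct}) is trivial unless $n\wedge m>32n_*$. In that case we keep only $n\wedge\lfloor m/8\rfloor\geq(n\wedge m)/16$ reads. It therefore suffices to assume that
\[
2n_*\leq n\leq m/8,
\]
and to construct a test whose error probability is at most $64/(\epsilon\theta)$. Note that $\theta\geq2$, $\lambda\leq1/8$ and $n_*/m\leq1/16$.

Let $k$ attain the minimum in (\ref{eq:nstar}), so that $c_k=k!/n_*^k$. From $c_k\leq m^{1-k}$ we get $n_*\geq k!\,(m/n_*)^{k-1}\geq8k^2$, and hence $\binom nk\geq\frac{15}{16}\cdot\frac{n^k}{k!}$. For $|B|=k$, let
\[
h(B):=\ow(B)\cdot\I\{w(A)\leq1\text{ for all non-empty }A\subsetneq B\},
\]
and define
\[
T:=\sum_{|B|=k}h(B),\qquad\Delta:=\binom nk\E_\infty[w([k])h([k])],\qquad\mathsf{T}_m:=\I\left\{T-\E_\infty[T]\geq\left(1-\frac\epsilon4\right)\Delta\right\}.
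\]

We first check that the truncation costs little. For $2\leq d\leq k$, (\ref{eq:marg}) and $c_d\leq d!/n_*^d$ imply that
\[
\sum_{A\subseteq[k]\colon|A|=d}\E_\infty\left[w([k])\I\{w(A)>1\}\right]\leq\binom kdm^{d-k}c_d\leq c_k\left(\frac{n_*}{m}\right)^{k-d}.
\]
Summing over $d<k$ and over $d\leq k$, respectively, we obtain
\begin{equation}
\E_\infty[w([k])h([k])]\geq\frac{14}{15}c_k,\qquad\E_\infty[w([k])-h([k])]\leq2c_k.\label{eq:trunc}
\end{equation}
In particular, $\Delta\geq\theta^k/2$.

Now let the true number of sources be $m'\in[m/2,\infty]$, while $w$ and $h$ remain defined by $m$. Write $T=T_0+T_1+T_2$. Here $T_0$ sums over the \emph{transversal} sets $B$, those whose sampling indices are all distinct, $T_1$ sums over the collisions, and $T_2$ sums over the remaining sets. Let $\Delta':=(m/m')^{k-1}\Delta$.

\begin{lem}\label{lem:three}
For $m'\geq m/2$,
\[
\E_{m'}\left|T_0-\E_\infty[T]\right|\leq\frac{12}{\theta}\Delta,\qquad\E_{m'}\left|T_1-\Delta'\right|\leq\frac3\theta(\Delta\vee\Delta').
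\]
For $m'\geq m$, it also holds that $\E_{m'}[T_2]\leq\Delta/\theta$.
\end{lem}
\begin{IEEEproof}
\emph{Transversal sets:} Let $h([k])=\sum_{D\subseteq[k]}g_{|D|}(Y_D)$ be the Hoeffding decomposition \cite{Hoeffding} under $\P_\infty$. Thus $g_0=\E_\infty[h([k])]\leq m^{1-k}$, and for $d\geq1$ the function $g_d$ is symmetric and has zero mean in each argument. With $f_d:=\E_\infty[h([k])\mid Y_1^d]$, orthogonality gives $\E_\infty[g_d^2]\leq\Var_\infty[f_d]$. For $d\geq2$, (\ref{eq:marg}) and the truncation imply $0\leq f_d\leq m^{d-k}\ow([d])$. For $d=1$ we have $0\leq f_1\leq m^{1-k}$, so that $\Var_\infty[f_1]\leq m^{1-k}\E_\infty[m^{1-k}-f_1]$. With (\ref{eq:trunc}), these bounds give
\begin{equation}
\E_\infty[g_1^2]\leq2m^{1-k}c_k,\qquad\E_\infty[g_d^2]\leq m^{2(d-k)}c_d\quad(2\leq d\leq k).\label{eq:gd}
\end{equation}

Condition on $S_1^n$, and let $N_0$ be the number of transversal $k$-sets. Then,
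\[
T_0-N_0g_0=\sum_{D\text{ transversal},\ 1\leq|D|\leq k}a_D\,g_{|D|}(Y_D),\qquad0\leq a_D\leq\frac{n^{k-|D|}}{(k-|D|)!},
\]
where the coefficients depend only on $S_1^n$. The reads in a transversal set are i.i.d. $P_1^{(\ell)}$. If $D$ and $D'$ use different sets of sources, then one of them contains a read that is not in the other and is independent of all the other reads in $D\cup D'$. The two terms are then orthogonal. Otherwise $|D|=|D'|=d$, and the expected product of $g_d(Y_D)$ and $g_d(Y_{D'})$ is at most $\E_\infty[g_d^2]$. In this case $D'$ is obtained from $D$ by replacing some of its reads with other reads of the same sources. The expected number of such pairs $(D,D')$ is thus at most $\frac{n^d}{d!}(1+n/m')^d\leq2^k\frac{n^d}{d!}$. By (\ref{eq:gd}) and (\ref{eq:basic}),
\begin{align*}
\E_{m'}\left[(T_0-N_0g_0)^2\right]&\leq2^k\sum_{d=1}^k\frac{n^d}{d!}\left(\frac{n^{k-d}}{(k-d)!}\right)^2\E_\infty[g_d^2]\\
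&\leq2^k\left(\frac{2k\lambda^{k-1}}{(k-1)!}\theta^k+\sum_{d=2}^k\theta^d\lambda^{2(k-d)}\right)\leq3(2\theta)^k.
\end{align*}
In addition, $\E_\infty[T]-N_0g_0=(\binom nk-N_0)g_0$ is non-negative, and its mean is at most $\frac{n^k}{k!}\cdot\frac{k^2}{2m'}\cdot m^{1-k}\leq1$. So $\E_{m'}|T_0-\E_\infty[T]|\leq3(2\theta)^{k/2}$. The first claim follows from $\Delta\geq\theta^k/2$ and $(2/\theta)^{k/2}\leq2/\theta$.

\emph{Collisions:} By (\ref{eq:change}), applied with $m'$, we have $\E_{m'}[T_1]=\Delta'$. By Lemma \ref{lem:var} in Appendix \ref{app:lemmas}, $\Var_{m'}[T_1]\leq2^k\Delta'$. Hence $\E_{m'}|T_1-\Delta'|\leq(\Delta\vee\Delta')\sqrt{2^k/\Delta}$, and $\sqrt{2^k/\Delta}\leq3/\theta$.

\emph{Remaining sets:} For such a set $B$, the partition $\sigma=\Sigma|_B$ has a block $A$ of size $d\in\{2,\ldots,k-1\}$. When $m'\geq m$, the weights defined by $m'$ are at most those defined by $m$. When $h(B)>0$, all the blocks of $\sigma$ have weight at most $1$. By (\ref{eq:change}) and (\ref{eq:marg}), each triple $(A,B,\sigma)$ therefore contributes at most $\E_\infty[w(B)\ow(A)]=m^{d-k}c_d$. Counting the triples as for (\ref{eq:two}),
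\[
\E_{m'}[T_2]\leq\sum_{d=2}^{k-1}\theta^d\lambda^{k-d}\leq2\lambda\theta^{k-1}\leq\frac\Delta\theta.
\]
\end{IEEEproof}

If $m/2\leq m'\leq m$, then $\Delta'\geq\Delta$. Since $T_2\geq0$, the event $\mathsf{T}_m=0$ implies
\[
\frac{|T_0-\E_\infty[T]|}{\Delta}+\frac{|T_1-\Delta'|}{\Delta'}\geq\frac\epsilon4.
\]
If $m'\geq(1+\epsilon)m$, then $\Delta'\leq(1-\epsilon/2)\Delta$, and the event $\mathsf{T}_m=1$ implies
\[
|T_0-\E_\infty[T]|+|T_1-\Delta'|+T_2\geq\frac\epsilon4\Delta.
\]
By Lemma \ref{lem:three} and Markov's inequality, each of these events has probability at most $64/(\epsilon\theta)$. Theorem \ref{thm:fixed} is proved.

\section{Conclusion and Future Research}\label{sec:conc}

We found the number of noisy reads at which a finite pool becomes visible and can be counted, and the possibly larger number at which a first duplicate can be found. Several questions remain. Theorem \ref{thm:fixed} gives only a lower bound when $n_*$ is of order $m$, which can happen for very short or very noisy reads. Theorem \ref{thm:dup} is restricted to $1/\beta<R$. For deletion channels, Theorem \ref{thm:fixed} applies as stated, but the exponent of $n_*$ remains to be evaluated. Our test enumerates all $k$-sets of reads, and we do not know whether a nearly quadratic running time is possible when the optimal $k$ exceeds $2$. Finally, amplification makes the sampling non-uniform in practice. The collisions of order $k$ then measure the $k$th power sum of the sampling probabilities, so the channel may dictate which notion of pool size is the easiest to estimate.

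\appendices

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

We first evaluate $n_*(m)$ for $m=e^{R\ell}$. Fix $k$, and let $\imath_k(y_1^k):=\log\big(P_k(y_1^k)/\prod_jP_1(y_j)\big)$ on the support of $P_k$. The quantity $m^{k-1}c_k$ is the mean of $\ow([k])$ under $P_k^{\otimes\ell}$. If the $k$ reads have joint type $Q$, then $\ow([k])=\exp(-\ell[(k-1)R-\E_Q\imath_k]_+)$. By the method of types \cite[Ch.~2]{CK}, with $Q$ ranging over the distributions on the support of $P_k$,
\begin{align*}
\lim_{\ell\to\infty}-\frac1\ell\log c_k&=(k-1)R+\min_Q\max_{0\leq s\leq1}\left\{D_{\mathrm{KL}}(Q\|P_k)+s\left((k-1)R-\E_Q\imath_k\right)\right\}\\
&=k\,\nu_k(R).
\end{align*}
The second equality uses the minimax theorem, as the objective is convex in $Q$ and affine in $s$, and the identity $\min_Q\{D_{\mathrm{KL}}(Q\|P_k)-s\E_Q\imath_k\}=-\psi_k(s)$. Since $(k!/c_k)^{1/k}\geq m^{1-1/k}$ for all $k$, and $\nu_2(R)<R$, the minimizer in (\ref{eq:nstar}) stays bounded. Therefore,
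\begin{equation}
\lim_{\ell\to\infty}\frac1\ell\log n_*(e^{R\ell})=\nuC(R).\label{eq:limit}
\end{equation}
Replacing $m$ by $m'\geq m$ multiplies $w([k])$ by $(m/m')^{k-1}$, and thus multiplies $c_k$ by a factor in $[(m/m')^{2k},1]$. Hence,
\begin{equation}
n_*(m)\leq n_*(m')\leq(m'/m)^2\,n_*(m).\label{eq:mono}
\end{equation}

For the first claim, (\ref{eq:mono}) gives $n_*(m)\geq e^{-2\delta\ell}n_*(e^{R\ell})$ for all $m\geq e^{(R-\delta)\ell}$. It remains to take $2\delta<\nuC(R)-1/\beta$, and to apply (\ref{eq:limit}) and (\ref{eq:converse}).

For the second claim, let $\epsilon=1/\ell$, and consider the grid $m_t=e^{R_0\ell}(1+\epsilon)^t$, $t=0,1,\ldots$, up to the first point that exceeds $e^{R\ell}$. It has $O(\ell^2)$ points. Let $\hat m$ be the smallest $m_t$ for which $\mathsf{T}_{m_t}=1$, and let $\hat m=\infty$ if there is none. By (\ref{eq:limit}) and (\ref{eq:mono}), $n_*(m_t)/n$ is exponentially small in $\ell$, uniformly in $t$. The same is true of $n_*(m_t)/m_t$. Indeed, by the law of large numbers, for large $\ell$ the event $L([2])\geq e^{\ell I_2/2}$ has probability at least $1/2$ under $P_2^{\otimes\ell}$. So, for all $m\geq1$,
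\[
c_2\geq\frac1{2m}\left(1\wedge\frac{e^{\ell I_2/2}}{m}\right),\qquad\frac{n_*(m)}{m}\leq2\left(m^{-1/2}\vee e^{-\ell I_2/4}\right).
\]
By (\ref{eq:direct}) and the union bound, the following holds with $\P_m$-probability tending to $1$, uniformly over the stated range of $m$. All the tests with $m_t\leq m/(1+\epsilon)$ output $0$, and the test at the first grid point $m_t\geq m$ outputs $1$. Then $(1+\epsilon)^{-1}\leq\hat m/m\leq1+\epsilon$. Likewise, under $\P_\infty$ all the tests output $0$ with probability tending to $1$.

\section{Proof of Theorem \ref{thm:dup}}\label{app:dup}

Since $1/\beta<R$, we may assume that $n\leq m/2$. Under $P_k^{\otimes\ell}$, $\log L([k])$ is a sum of $\ell$ i.i.d. bounded terms with cumulant generating function $\psi_k$. Cram\'er's theorem for half-lines \cite[Sec.~2.2]{DZ} states that, for every real $a$,
\begin{equation}
\lim_{\ell\to\infty}-\frac1\ell\log P_k^{\otimes\ell}\left[L([k])\geq e^{a\ell}\right]=\sup_{s\geq0}\{sa-\psi_k(s)\}.\label{eq:cramer}
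\end{equation}

\subsection{Impossibility}

Fix an integer $K\geq2$ for which $n^{K+1}/m^K\to0$. With probability tending to $1$, no block of $\Sigma$ has more than $K$ reads. Each $\tilde\nu_k$ is a supremum of increasing affine functions, and so it is left-continuous. Thus there is $\delta\in(0,R)$ such that $1/\beta<\tilde\nu_k(R-\delta)$ for $2\leq k\leq K$. By (\ref{eq:cramer}), the expected number of collisions $A$ of size $k$ with $L(A)\geq e^{(k-1)(R-\delta)\ell}$ has exponential growth rate at most $k(1/\beta-\tilde\nu_k(R-\delta))<0$. Let $\tau:=e^{-\delta\ell/2}$. We conclude that the event
\[
{\cal G}:=\{\text{every collision }A\text{ has }|A|\leq K\text{ and }w(A)\leq\tau\}
\]
has probability tending to $1$.

Call a set $B$ \emph{light} if $2\leq|B|\leq K$, and $w(A)\leq\tau$ for all $A\subseteq B$ with $|A|\geq2$. For a pair $J\subseteq[n]$, let
\[
V_J:=\sum_{B\supseteq J}v(B),\qquad v(B):=w(B)\I\{B\text{ is light}\}.
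\]
If a rule outputs $J$ and succeeds, and ${\cal G}$ holds, then some light $B\supseteq J$ is a block of $\Sigma$. By Lemma \ref{lem:post}, the posterior probability of the latter event is at most $2^KV_J$. Hence,
\begin{equation}
p_{\mathrm{dup}}\leq\P_m[{\cal G}^c]+2^K\sqrt\tau+\sum_J\P_m\left[{\cal G},\ V_J>\sqrt\tau\right].\label{eq:pdup}
\end{equation}

Fix $J$ and an integer $t$, and expand $V_J^t$ as a sum of products $v(B_1)\cdots v(B_t)$. Each product depends on at most $tK$ reads. On ${\cal G}$, all the blocks that $\Sigma$ induces on these reads have weight at most $1$. Summing (\ref{eq:change}) over the partitions of these reads gives
\[
\E_m[V_J^t\I_{\cal G}]\leq(tK)!\sum_{B_1,\ldots,B_t\supseteq J}\E_\infty[v(B_1)\cdots v(B_t)].
\]
Given $B_1,\ldots,B_{i-1}$, let $U=J\cup B_1\cup\cdots\cup B_{i-1}$ and $A=B_i\cap U$. Since $A\supseteq J$, it has at least two elements, and (\ref{eq:marg}) yields
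\[
\E_\infty[v(B_i)\mid Y_U]\leq m^{-|B_i\setminus U|}\,w(A)\I\{w(A)\leq\tau\}\leq\tau\,m^{-|B_i\setminus U|}.
\]
The sum of the last bound over $B_i$ is at most $2^{tK}e^{n/m}\tau$. Applying this for $i=t,t-1,\ldots,1$ shows that $\E_m[V_J^t\I_{\cal G}]\leq C_{t,K}\tau^t$, where $C_{t,K}$ does not depend on $\ell$. By Markov's inequality, the sum in (\ref{eq:pdup}) is at most $C_{t,K}n^2\tau^{t/2}$. This tends to $0$ for any fixed $t>8/(\beta\delta)$.

\subsection{Achievability}

Let $\gamma:=e^{\delta\ell/2}$. Call $B$ \emph{heavy} if $w(B)>\gamma^{|B|-1}$, and \emph{minimal} if it is heavy and none of its proper subsets is. Singletons are not heavy. Choose $k_0$ such that $1/\beta>\tilde\nu_{k_0}(R+\delta)$. For large $\ell$, any $k_0$-set with $L(B)\geq e^{(k_0-1)(R+\delta)\ell}$ is heavy. By (\ref{eq:cramer}), the expected number of heavy collisions of size $k_0$ has exponential growth rate at least $k_0(1/\beta-\tilde\nu_{k_0}(R+\delta))>0$.

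Each of these contains a minimal set, which is again a collision. Given a collision of size $k\leq k_0$ and its reads, the expected number of collisions of size $k_0$ that contain it is at most $(n/m)^{k_0-k}\leq1$. So there is $k\in\{2,\ldots,k_0\}$, possibly depending on $\ell$, such that the expected number $N$ of minimal $k$-sets that are collisions tends to infinity. By Lemma \ref{lem:var} and Chebyshev's inequality, their number exceeds $N/2$ with probability tending to $1$.

If $B$ is a minimal $k$-set and $\sigma$ is a partition of $B$ with at least two blocks, then
\[
\prod_{A\in\sigma}w(A)\leq\gamma^{k-|\sigma|}\leq\frac{w(B)}{\gamma}.
\]
By (\ref{eq:change}), the expected number of minimal $k$-sets that are not collisions is therefore at most $k!\,N/\gamma=o(N)$. A uniformly chosen minimal $k$-set is thus a collision with probability tending to $1$, and the rule outputs any two of its elements.

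\section{Proofs for the Examples}\label{app:examples}

\begin{IEEEproof}[Proof of Proposition \ref{prop:bsc}]
With $\pm1$ letters, $P_k(y_1^k)/\prod_jP_1(y_j)=\E_X\prod_j(1+\sqrt t\,Xy_j)$. This gives the stated form of $\psi_2$. Let $a:=\psi_2(1)=\log(1+t^2)$. It also gives
\[
e^{\psi_k(1)}=\frac{(1+t)^k+(1-t)^k}{2}=\sum_j\binom k{2j}t^{2j}\leq\sum_j\binom{\binom k2}{j}t^{2j}=e^{\binom k2a},
\]
because every subset of $[k]$ of size $2j$ is a union of $j$ pairs. The function $\psi_k$ is strictly convex and vanishes at $0$. So for $k\geq3$ we have $\psi_k(1/(k-1))<ka/2$. The choices $s=0$ and $s=1/(k-1)$ then give
\begin{equation}
\nu_k(R)\geq\frac{2R}{3},\qquad\nu_k(R)>R-\frac a2\qquad(k\geq3).\label{eq:bsck}
\end{equation}

Next, write $t=\tanh u$. Then $\psi_2(s)=\log\cosh((1+s)u)-(1+s)\log\cosh u$, and this expression has a non-positive third derivative on $[-1,\infty)$. Its quadratic interpolant at $s=-1,0,1$ is $as(1+s)/2$. The interpolation remainder $\psi_2'''(\xi)(s+1)s(s-1)/6$ is non-negative for $s\in[0,1]$. Hence, on this interval,
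\[
\psi_2(s)\geq\frac a2s(1+s)\geq\frac a2[3s-1]_+.
\]
The function $(1+s)R-\frac a2[3s-1]_+$ is maximized over $[0,1]$ at $s=1/3$ or at $s=1$. So $\nu_2(R)\leq(2R/3)\vee(R-a/2)$, and (\ref{eq:bsck}) shows that $\nuC=\nu_2$.

If $R\leq\psi_2'(1)$, then the supremum in $\tilde\nu_2$ is attained in $[0,1]$, and $\nuC\leq\nuD\leq\tilde\nu_2=\nu_2=\nuC$. If $R>\psi_2'(1)$, then $\tilde\nu_2>\nu_2=R-a/2$, and $\tilde\nu_k\geq\nu_k>R-a/2$ for $k\geq3$ by (\ref{eq:bsck}). Since $\tilde\nu_k\geq R-R/k$, the infimum over $k$ also exceeds $R-a/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:poly}]
Consider $k$ outputs of $W_r$ that lie on the graph of an input polynomial, and have $d$ distinct first coordinates. Their probability under $P_k$ is $q^{-k-(d\wedge(r-1))}$. As $P_1$ is uniform on $\mathbb{F}_q^2$, their likelihood ratio is $q^{k-(d\wedge(r-1))}$.

For $k\leq r-1$, the values of $X$ at distinct points are independent and uniform. So $P_k$ is the same for $W_r$ and $W_{r+1}$, and the likelihood ratio is $q^{k-d}$. Given the earlier first coordinates, the $j$th one is a repeat with probability at most $(j-1)/q$. Therefore $e^{\psi_k(1)}=\E[q^{k-d}]\leq k!$, and the choice $s=1$ gives
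\begin{equation}
\nu_k(R)\geq R-\log k.\label{eq:poly}
\end{equation}
This exceeds $(1-1/r)R$, since $R/r>\log r$. For $k=r$, the likelihood ratio is at least $q=e^{(r-1)R}$ on the support of $P_r$. So $\psi_r(s)\geq s(r-1)R$, and $\nu_r(R)=(1-1/r)R$. For $k>r$, (\ref{eq:easy}) gives $\nu_k(R)\geq(1-\frac1{r+1})R$. For $W_{r+1}$, the bound (\ref{eq:poly}) holds for all $k\leq r$, and the bound for $k>r$ is unchanged. Hence its counting exponent exceeds $(1-1/r)R$.
\end{IEEEproof}

\section{Useful Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:post}
Assume that $n\leq m/2$. For disjoint non-empty sets $B_1,\ldots,B_r\subseteq[n]$,
\[
\P_m\left[B_1,\ldots,B_r\in\Sigma\mid Y_1^n\right]\leq\prod_{t=1}^r2^{|B_t|-1}w(B_t).
\]
\end{lem}
\begin{IEEEproof}
We use the notation $\pi$, $L_\sigma$ and $\Lambda$ of Section \ref{sec:proof}. For a partition $\sigma$ that has $B_1,\ldots,B_r$ among its blocks, let $\sigma^\circ$ be obtained by splitting these blocks into singletons. The map $\sigma\mapsto\sigma^\circ$ is injective, and $L_\sigma=L_{\sigma^\circ}\prod_tL(B_t)$. The ratio $\pi(\sigma^\circ)/\pi(\sigma)$ is a product of $\sum_t(|B_t|-1)$ factors, each at least $m-n\geq m/2$. Thus,
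\[
\pi(\sigma)L_\sigma\leq\pi(\sigma^\circ)L_{\sigma^\circ}\prod_{t=1}^r2^{|B_t|-1}w(B_t).
\]
Summing over $\sigma$ and dividing by $\Lambda$ proves the claim.
\end{IEEEproof}

\begin{lem}\label{lem:var}
Let $h(B)\in[0,1]$ be a symmetric function of the $k$ reads $Y_B$, and let $Z$ be the sum of $h(B)$ over all collisions of size $k$. If $n\leq m$, then $\Var_m[Z]\leq2^k\,\E_m[Z]$.
\end{lem}
\begin{IEEEproof}
Let $Z_B:=h(B)\I\{B\text{ is a collision}\}$, and expand $Z^2$ as a sum over pairs $(B,B')$. Collisions with different sources are disjoint, and their reads are independent. For disjoint $B$ and $B'$, this case contributes $(1-1/m)\E_m[Z_B]\E_m[Z_{B'}]$, and so its total contribution is at most $(\E_m[Z])^2$. For collisions with the same source, we bound $Z_{B'}\leq1$. Given $S_B$ and $Y_B$, with $B$ a collision, the expected number of such sets $B'$ is
\[
\sum_{i=0}^k\binom ki\binom{n-k}{i}m^{-i}\leq\left(1+\frac nm\right)^k\leq2^k.
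\]
This case thus contributes at most $2^k\,\E_m[Z]$.
\end{IEEEproof}

\end{document}
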